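# An Interior Point Is the Optimal Stable Predictor for Gaussian Binary Programs with a Small Linear Number of Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well the optimal solution of a random binary program can be predicted. The program has $n$ variables, independent centered Gaussian coefficients, bounded normalized right-hand sides, and $\alpha n$ inequality constraints, where $\alpha$ is a sufficiently small constant. We give an explicit convex barrier and consider the point of its central path at which the barrier vanishes. The objective value of this point equals the integer optimum up to $o(n)$, although the integrality gap is linear in $n$. Its coordinates are asymptotically calibrated probabilities for the optimal variables, and they give cardinality branching hyperplanes with margin $o(n)$ without any independence assumption. The point is asymptotically optimal among all predictors that are stable under resampling a few constraints, including Lipschitz networks trained on any amount of data. The simplex vertex has a squared error larger by a constant factor.

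## 1 Introduction

Many learning methods for mixed integer programming (MIP) estimate the probability that each binary variable equals one at the optimum, and then restrict the search around the estimate [2, 3]. Probabilistic multi-variable branching (PMVB), due to Chen, Gao, Zhang, Ge, Liu and Ye [1], does this with two cardinality hyperplanes. It rests on risk pooling: the number of wrong predictions should be predictable even when their locations are not.

That work raises three questions. Its concentration theorem assumes independent errors, and its alternative bound involves an unknown variance. Does risk pooling actually occur? Its data-free variant replaces the trained model by a relaxation, and is analyzed for one knapsack constraint. How much is lost by not learning? Finally, interior points are observed to work better than simplex vertices [1, Section 4.2]. Are their coordinates really probabilities?

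These questions matter most when a constant fraction of the variables is uncertain. In our model this happens with linearly many constraints, whereas the classical analyses concern far fewer (Table 1).

**Table 1.** Results on random binary programs with $m$ constraints.

| Ref | Constraints | Result |
|---|---|---|
| [4, 5] | fixed $m$ | integrality gap $O(\log^2 n/n)$ |
| [6] | $m$ at most a small power of $n$ | gap $\mathrm{poly}(m)\log^2 n/n$, Gaussian data |
| [1] | $m=1$ | valid hyperplanes with margin $O(n^{3/4})$ |
| This paper | $m=\alpha n$, small $\alpha$ | optimal value up to $o(n)$, optimal stable predictor |

The linear regime is related to the binary perceptron. Krauth and Mézard [7] predicted its threshold by a zero-entropy rule, and replica methods were applied to knapsacks in [8]. Ding and Sun [9] and Huang [10] proved the two sides of the perceptron prediction, each under a numerical hypothesis. The perceptron free energy at small density is treated in [11], and sharp feasibility thresholds for centrally symmetric random programs in [12]. Our barrier is the Thouless–Anderson–Palmer (TAP) entropy of the perceptron [13]. It is also related to the maximum entropy counting method of Barvinok and Hartigan [14].

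Our contributions, for Gaussian data and small constant $\alpha$, are as follows.

First, we show that the zero-entropy rule is a convex program, and that this program gives the integer optimum up to $o(n)$. The proof needs no numerical hypothesis.

Second, we show that its solution predicts every stable weighted sum of the optimal variables. This proves risk pooling and identifies the intercepts of the PMVB hyperplanes.

Third, we show that no stable predictor is asymptotically better, and that the simplex vertex is strictly worse in squared error.

We borrow the use of many nearly orthogonal solutions around a common center from Subag [15] and Chen, Panchenko and Subag [16]. Repairing a nearly feasible solution also appears in [9]. Freezing and stability are familiar from the symmetric perceptron [17, 18].

### 1.1 Outline of the paper

Section 2 defines the predictor and states the results. Section 3 studies the relaxation. Section 4 rounds the interior point to an integer solution. Section 5 proves the converse and the prediction theorems. Auxiliary lemmas are in the appendix.

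## 2 Data-free prediction from the central path

### 2.1 Random binary programs and solution map

For vectors in $\mathbb R^n$ or $\mathbb R^m$ we write $\langle x,x'\rangle=\frac1n\sum_jx_jx'_j$ and $\|x\|^2=\langle x,x\rangle$. The symbols $x\cdot x'$, $|x|$ and $|x|_1$ are not normalized. Consider
$$\mathrm{OPT}=\max\{\langle\mathbf c,y\rangle:\ Ay\le b,\ y\in\{0,1\}^n\}.\tag{1}$$
We make two assumptions throughout.

**A1:** (Gaussian data) $m=\lfloor\alpha n\rfloor$. The entries of $A\in\mathbb R^{m\times n}$ are $N(0,1/n)$, those of $\mathbf c$ are $N(0,1)$, and all are independent.

**A2:** (Small density) The vector $b$ is deterministic, $\|b\|_\infty\le\kappa$, and $0<\alpha\le\alpha_0(\kappa)$, where $\alpha_0(\kappa)>0$ is sufficiently small.

Up to scaling of the rows, this is the model of [6]. Let $y^\star$ be the optimal solution, $a_i$ the $i$th row, and $s(p)=b-Ap$ the slack vector. The linear relaxation has value $\mathrm{LP}$ and optimal vertex $p^{\rm LP}$. A solution that does not exist is set to $0$.

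Limits are taken as $n\to\infty$ with $\alpha$ fixed, and "w.h.p." means with probability tending to one. Positive constants $c,C$ depend only on $\kappa$, while $c_\alpha,C_\alpha$ may also depend on $\alpha$. A term $o_\epsilon(1)$ is independent of $n$ and tends to zero with $\epsilon$. We put
$$L=\log(1/\alpha),\qquad \mu=\alpha L,\qquad s_0=\alpha^{3/4}.$$

### 2.2 The barrier and its central path

Let $g$ be standard normal, with density $\varphi$, distribution function $\Phi$ and tail $\bar\Phi$. For $t>0$ define
$$B(t)=-\min_\theta\log\mathbb E\big[e^{\theta g}\,\mathbb I\{g\le t\}\big],$$
and let $\theta=\theta(t)$ be the minimizer. Put $w_t(u)=e^{B(t)+\theta u}\,\mathbb I\{u\le t\}$. The law $\nu_t$ with density $w_t\varphi$ has mean zero.

**Lemma 2.1.** (i) $B$ decreases from $\infty$ to $0$, with $B'=-\theta$, $\theta t\le1$ and $B'^2\le B''$. For $t\le2$ we have $\theta t\ge c$ and $B(t)\ge c\log(1+1/t)$.

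(ii) $\nu_t$ has variance at most $t^2$, and density at least $\theta/e$ on $[0,t]$.

(iii) If $u,u'$ are jointly Gaussian and standard with correlation $\rho\in(-1,1)$, then $\mathbb E\,w_t(u)w_t(u')\le1+2\rho^2/(1-|\rho|)$.

*Proof.* With $z=t-\theta$, we have $B=-\theta^2/2-\log\Phi(z)$ and $\theta=\varphi(z)/\Phi(z)$. Differentiation gives
$$\frac{dt}{dz}=1-\theta t=\operatorname{Var}\nu_t,\qquad B'=-\theta,\qquad B''=\frac{\theta t}{1-\theta t}.$$
Under $\nu_t$, the variable $t-u$ is nonnegative and log-concave with mean $t$. Its variance is therefore at most $t^2$. Thus $1-t^2\le\theta t\le1$ and $B'^2/B''\le\theta t$. Since $\theta t$ is positive and continuous, (i) follows. The density at $t$ equals $\theta$, and on $[0,t]$ it is at least $e^{-\theta t}\theta$. This proves (ii).

Every exponential tilt of $\nu_t$ is a truncated Gaussian with variance at most one. Hence $\int e^{au}d\nu_t\le e^{a^2/2}$, which implies $\int e^{u^2/4}d\nu_t\le\sqrt2$. The orthonormal Hermite polynomials are bounded in absolute value by $e^{u^2/4}$ [19]. So every Hermite coefficient of $w_t$ has square at most $2$. The first two coefficients are $1$ and $0$, and Mehler's expansion gives (iii). ∎

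Let $h$ be the binary entropy in nats. For $p\in[0,1]^n$ define
$$H(p)=\frac1n\sum_jh(p_j),\qquad V(p)=\frac1n\sum_jp_j(1-p_j),\qquad \Sigma(p)=H(p)-\frac1n\sum_iB\Big(\frac{s_i(p)}{\sqrt{V(p)}}\Big).$$
We consider $\Sigma$ on the convex set $\mathcal D=\{p\in[0,1]^n:Ap<b,\ V(p)\ge2\alpha\}$.

**Lemma 2.2.** $\Sigma(p)+\|p\|^2$ is concave on $\mathcal D$.

*Proof.* Differentiate in a direction $x$ at a point of the open cube. Put $Q=\frac1n\sum_jx_j^2/(p_j(1-p_j))$ and $\ell=\dot V/V$. Then $\ddot H=-Q$, $\|x\|^2\le Q/4$, and $\ell^2\le Q/V$ by Cauchy–Schwarz. For $t=s_i/\sqrt V$ we have
$$\ddot t=-\dot t\ell+t\ell^2/4+t\|x\|^2/V.$$
Lemma 2.1(i) and completing the square give
$$B''\dot t^2+B'\ddot t\ge-\ell^2/2-\|x\|^2/V\ge-Q/V.$$
Thus $\ddot\Sigma\le-(1-\alpha/V)Q\le-2\|x\|^2$. The boundary follows by continuity. ∎

Our predictor $p^\star$ solves the convex program
$$P=\max\{\langle\mathbf c,p\rangle:p\in\mathcal K\},\qquad\mathcal K=\{p\in\mathcal D:\Sigma(p)\ge0\}.\tag{2}$$
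The set $\mathcal K$ is compact. By Lemma 3.5, w.h.p. $p^\star$ is the point on the central path of the barrier $-\Sigma$ at which the barrier vanishes.

### 2.3 Risk pooling and multi-variable cardinality branching

Hide each row independently with probability $\epsilon$. Let $\mathcal I_\epsilon$ consist of $\mathbf c$ and the visible rows, with their indices. Let $A^\epsilon$ be obtained by redrawing the hidden rows.

A predictor $f=f_n(A,\mathbf c)\in\mathbb R^n$ may also use $b$ and independent randomness, such as training data. It is *stable* if $\sup_n\mathbb E\|f\|^2<\infty$ and
$$\lim_{\epsilon\to0}\limsup_{n\to\infty}\mathbb E\|f(A,\mathbf c)-f(A^\epsilon,\mathbf c)\|^2=0.$$

*Remark 2.1.* By the Efron–Stein decomposition, this expectation is at most $2\epsilon$ times the sum of the row influences. For polynomials of degree $d$ in $A$, that sum is at most $d\,\mathbb E\|f\|^2$. If $\|f(A)-f(A')\|\le\Lambda|A-A'|_F$, it is at most $\Lambda^2$ by the Gaussian Poincaré inequality. This covers networks of fixed depth and width that alternate multiplication by $A$ or $A^\top$ with bounded, uniformly Lipschitz maps. Indeed, they are Lipschitz on the convex set $\{|A|_{\rm op}\le2\}$, which contains $A$ w.h.p.

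**Theorem 2.1.** Under A1 and A2:

(a) W.h.p. (1) and (2) have unique solutions, $\mathrm{LP}-P\ge c_\alpha$, and $c\mu\le V(p^\star)\le C\mu$. Moreover, $\mathrm{OPT}-P\to0$ in probability.

(b) The predictor $p^\star$ is stable. For every stable $f$,
$$\langle f,y^\star-p^\star\rangle\to0\quad\text{in probability}.$$

(c) The optimal variables are asymptotically pairwise independent on average:
$$\lim_{\epsilon\to0}\limsup_{n\to\infty}\frac1{n^2}\sum_{j,j'}\mathbb E\big[\operatorname{Cov}(y^\star_j,y^\star_{j'}\mid\mathcal I_\epsilon)^2\big]=0.$$

Sections 3–5 prove this theorem. It answers the three questions as follows.

**Theorem 2.2.** Under A1 and A2 the following hold, with error terms understood in probability.

(a) Every stable $f$ satisfies $\|f-y^\star\|^2=V(p^\star)+\|f-p^\star\|^2+o(1)$.

(b) Every stable binary predictor makes at least $\sum_j\min(p^\star_j,1-p^\star_j)-o(n)$ errors.

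(c) Draw $\tau$ uniformly from a fixed subinterval of $(1/2,1)$. Let $\mathcal U=\{j:p^\star_j\ge\tau\}$ and $\mathcal L=\{j:p^\star_j\le1-\tau\}$. Then
$$\sum_{j\in\mathcal U}y^\star_j=\sum_{j\in\mathcal U}p^\star_j+o(n),\qquad\sum_{j\in\mathcal L}y^\star_j=\sum_{j\in\mathcal L}p^\star_j+o(n).$$

(d) W.h.p. $\|p^{\rm LP}-y^\star\|^2\ge(1+c)\|p^\star-y^\star\|^2$.

*Proof of (a)–(c).* Since $y^\star$ is binary,
$$\|f-y^\star\|^2=V(p^\star)+\|f-p^\star\|^2+\langle\mathbf 1-2f,y^\star-p^\star\rangle.\tag{3}$$
Theorem 2.1(b) gives (a), and minimizing each coordinate over $\{0,1\}$ gives (b). The threshold $\tau$ separates two numbers with probability at most a constant times their distance. So the indicators of $\mathcal U$ and $\mathcal L$ inherit stability from $p^\star$, which gives (c). Part (d) is proved in Section 5.3. ∎

**Algorithm 1** (Data-free PMVB from the central path)

1. **input** $A,b,\mathbf c$ and a margin $\gamma>0$.
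2. **compute** $p^\star$, and form $\mathcal U,\mathcal L$ as in Theorem 2.2(c).
3. **generate** $\sum_{\mathcal U}y_j\ge\sum_{\mathcal U}p^\star_j-\gamma n$ and $\sum_{\mathcal L}y_j\le\sum_{\mathcal L}p^\star_j+\gamma n$.
4. **solve** (1) with these inequalities, and optionally the other three branches.

The hyperplanes have the form proposed in [1, Remark 3.1]. For every fixed $\gamma>0$, the first branch contains $y^\star$ w.h.p. With any fixed negative margin, each hyperplane excludes $y^\star$ w.h.p.

## 3 Analysis of the relaxation

### 3.1 Repair and dual solutions

**Lemma 3.1.** W.h.p. $|A|_{\rm op}\le2$, $\|\mathbf c\|\le2$, and the following hold.

(i) There is $p^0\in[1/4,3/4]^n$ with $s(p^0)=\mathbf 1$ and $\Sigma(p^0)\ge1/2$.

(ii) If $p\in[0,1]^n$, $e\in\mathbb R^m$ and $8\|e\|\le\delta\le1$, then some $q\in[0,1]^n$ has $\|q-p\|_\infty\le\delta$ and $s(q)=(1-\delta)s(p)+\delta\mathbf 1+e$.

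*Proof.* The norm bounds are standard. For fixed $\lambda$ with $\|\lambda\|=1$, the vector $A^\top\lambda$ is standard Gaussian. So $\frac1n|A^\top\lambda|_1\ge0.7$ except with probability $e^{-cn}$. A $0.1$-net of the sphere gives $\frac1n|A^\top\lambda|_1\ge\|\lambda\|/2$ for all $\lambda$. By duality, each $v\in\mathbb R^m$ equals $Ax$ for some $x$ with $\|x\|_\infty\le2\|v\|$.

For (i), apply this to $v=b-\mathbf 1-A\mathbf 1/2$, which has norm at most $C\sqrt\alpha$, and set $p^0=\mathbf 1/2+x$. Then $\Sigma(p^0)\ge h(1/4)-\alpha B(2)\ge1/2$. For (ii), take $Ax=-e$ and $q=(1-\delta)p+\delta p^0+x$. ∎

For $\lambda\in\mathbb R^m$, let $r=\mathbf c-A^\top\lambda$ be the reduced costs, and put
$$D(\lambda)=\langle b,\lambda\rangle+\frac1n\sum_j(r_j)_+,\qquad R_r(p)=\frac1n\sum_j|r_j|\,\big|p_j-\mathbb I\{r_j>0\}\big|.$$
Then $\mathrm{LP}=\min_{\lambda\ge0}D(\lambda)$, and for $p\in[0,1]^n$,
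$$D(\lambda)-\langle\mathbf c,p\rangle=\langle\lambda,s(p)\rangle+R_r(p).\tag{4}$$
Write $N_r(t)=\#\{j:|r_j|\le t\}$. The next lemma is proved in Appendix B.

**Lemma 3.2.** W.h.p. $\mathrm{LP}\ge0.39$ and the following hold.

(i) Whenever $\|\lambda\|\le1$, we have $N_r(\alpha^3)\le5m$, $N_r(t)\le Ctn$ for $t\ge\mu$, and $N_r(t)\ge ctn$ for $C\mu\le t\le1$.

(ii) For a constant $C_0$, we have $D(\lambda)\ge D(0)+\alpha$ whenever $\|\lambda\|=C_0\sqrt\alpha$. Every $\lambda\ge0$ with $D(\lambda)\le\mathrm{LP}+\alpha^{3/2}$ has $\|\lambda\|\le C_0\sqrt\alpha$, and at least $cm$ of its coordinates exceed $c$.

### 3.2 Near-optimal points

Call $p\in[0,1]^n$ *near-optimal* if $\langle\mathbf c,p\rangle\ge P-\mu^2$ and $\|s(p)_-\|\le\mu^2$. Fix a large constant $C_1$ and a small constant $c_1$. Call a vector $r$ *spread* if $N_r(t)\le C_1tn$ for all $t\ge\mu$. Call a pair $(p,s)$ *tight* if

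- at least $c_1m$ coordinates of $s$ are at most $s_0$, and
- $R_r(p)\le C_1\mu^2$ for some spread $r$.

Tightness does not refer to the random instance.

**Lemma 3.3.** W.h.p. $\mathcal K\neq\emptyset$, and every near-optimal $p$ has $\|p\|\ge1/6$ and $(p,s(p))$ tight.

*Proof.* Let $\beta=C'\mu$ with $C'$ large. Maximize $\langle\mathbf c,p\rangle+\beta H(p)$ subject to $s(p)\ge\alpha\mathbf 1$. The dual function is
$$\langle b-\alpha\mathbf 1,\lambda\rangle+\frac\beta n\sum_j\log(1+e^{r_j/\beta}).$$
By Lemma 3.2(i), it is within $C\beta^2$ of $D$ on the ball of radius $C_0\sqrt\alpha$. By Lemma 3.2(ii) and convexity, its minimizer $\lambda^\circ\ge0$ lies in that ball, and $D(\lambda^\circ)\le\mathrm{LP}+\alpha^{3/2}$.

The primal solution is $p^\circ_j=1/(1+e^{-r_j/\beta})$, where $r=\mathbf c-A^\top\lambda^\circ$. Lemma 3.2(i) gives $H(p^\circ),V(p^\circ)\ge c\beta$ and $R_r(p^\circ)\le C\beta^2$. The barrier sum in $\Sigma(p^\circ)$ is at most $\alpha B(\alpha)\le C\mu$. So $p^\circ\in\mathcal K$ if $C'$ is large enough. Complementary slackness and (4) give $P\ge D(\lambda^\circ)-C\mu^2$.

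For near-optimal $p$, equation (4) now yields
$$\langle\lambda^\circ,s(p)_+\rangle+R_r(p)\le C\mu^2.$$
Among the $cm$ rows with $\lambda^\circ_i\ge c$, at most $C\mu^2n/s_0\le cm/2$ have slack above $s_0$. This proves tightness. Finally, $\langle\mathbf c,p\rangle\ge1/3$ gives $\|p\|\ge1/6$. ∎

For a large constant $C$, define the increasing functions
$$\mathcal E(v)=Cv\log(2+\mu/v),\qquad\Gamma(v)=\log\big(1+(v/s_0^2)^{2/3}\big).$$
The first will bound the entropy of a cluster of solutions with variance $v$. The second will measure the cost, per row, of keeping that cluster feasible.

**Lemma 3.4.** (i) If $r$ is spread and $R_r(q)\le10C_1\mu^2$, then $V(q)\le C\mu$ and $H(q)\le\mathcal E(V(q))$.

(ii) For each $c'>0$ there is $\delta_0>0$ such that, for all small $\alpha$, we have $\mathcal E(v)\le c'\alpha\Gamma(v)$ on $0<v\le\delta_0\mu$.

(iii) W.h.p. every near-optimal $p\in\mathcal K$ has $V(p)\ge c_2\mu$, for a constant $c_2>0$.

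*Proof.* (i) Splitting the coordinates at $|r_j|=\mu$ bounds $v=V(q)$. For every $z_j\ge0$,
$$h(q_j)\le e^{-z_j}+z_j\min(q_j,1-q_j).$$
Take $z_j=2\log(\mu/v)+v|r_j|/\mu^2$ if $v\le\mu$, and $z_j=|r_j|/\mu$ otherwise. Sum, using $\frac1n\sum_je^{-|r_j|/t}\le Ct$ for $t\ge\mu$ and $\frac1n\sum_j\min(q_j,1-q_j)\le2v$.

(ii) For $v\ge\alpha^{5/4}$ we have $\alpha\Gamma(v)\ge\mu/6$, so a small $\delta_0$ suffices. For $s_0^2\le v\le\alpha^{5/4}$ we have $\mathcal E(v)\le C\alpha^{5/4}L$ and $\Gamma(v)\ge\log2$. For $v=xs_0^2$ with $x\le1$, we have $\mathcal E(v)\le C\alpha^{3/2}Lx^{2/3}$ and $\Gamma(v)\ge x^{2/3}/2$.

(iii) At least $c_1m$ rows have $s_i/\sqrt V\le\alpha^{1/4}$. So $\Sigma(p)\ge0$ forces $H(p)\ge c\mu$. Apply (i). ∎

**Lemma 3.5.** W.h.p. $\mathrm{LP}-P\ge c_\alpha$, and every near-optimal $q\in\mathcal K$ satisfies
$$\|q-p^\star\|^2\le C_\alpha\big(P-\langle\mathbf c,q\rangle\big).$$
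Also $\Sigma(p^\star)=0$, and $p^\star$ maximizes $\langle\mathbf c,p\rangle+\beta\Sigma(p)$ over $\mathcal D$ for some $\beta>0$.

*Proof.* The barrier sum at $p^\star$ is at most $\log2$. Hence, for any fixed $c'>0$, all but $c'm$ slacks are at least some $c_\alpha$. Apply (4) and Lemma 3.2(ii) to an optimal LP dual. This gives $\mathrm{LP}-P\ge c_\alpha$.

Put $d=\|q-p^\star\|^2$. The midpoint $\bar q$ has $\Sigma(\bar q)\ge d/4$ by Lemma 2.2, and $V(\bar q)\ge4\alpha$ by Lemma 3.4(iii). Move a fraction $\delta\le1/2$ of the way from $\bar q$ to $p^{\rm LP}$. The slacks, $H$ and $V$ keep at least a factor $1-\delta$, and $V$ increases by at most $\delta$. Since $t|B'(t)|\le1$, the value of $\Sigma$ falls by at most $C_\alpha\delta$.

Thus a step $\delta=c_\alpha d$ stays in $\mathcal K$. It follows that $P\ge\langle\mathbf c,\bar q\rangle+c_\alpha d\,(\mathrm{LP}-P)$, which is the stated bound.

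The last assertion is Lagrange duality with Slater point $p^0$. The multiplier is positive because $V(p^\star)>2\alpha$ and $P<\mathrm{LP}$. ∎

**Lemma 3.6.** For small $\epsilon$, the following holds w.h.p. Let $S$ contain at least $(1-2\epsilon)m$ rows. Suppose that $p\in[0,1]^n$ satisfies these rows, that $V(p)\ge4\alpha$ and $\|s(p)_-\|\le\epsilon^{1/3}$, and that
$$\frac1n\sum_{i\in S}B\Big(\frac{s_i(p)}{\sqrt{V(p)}}+\epsilon\Big)\le H(p)+\epsilon.$$
Then $p$ is within distance $o_\epsilon(1)$ of $\mathcal K$.

*Proof.* Apply Lemma 3.1(ii) with $e=s(p)_-$ and $\delta=8\epsilon^{1/3}$. The resulting $q$ has $s(q)\ge(1-\delta)s(p)_++\delta\mathbf 1$, $|V(q)-V(p)|\le\delta$ and $H(q)\ge H(p)-h(\delta)$.

For a row in $S$, the barrier at $q$ exceeds the displayed term by at most $C_\alpha\delta$. The other rows contribute at most $2\epsilon B(\delta)$ to the normalized sum. Hence $q\in\mathcal D$ and $\Sigma(q)\ge-o_\epsilon(1)$. By concavity, a step of size $o_\epsilon(1)$ towards $p^0$ reaches $\mathcal K$. ∎

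## 4 Rounding the interior point

This section proves $\mathrm{OPT}\ge P-o(1)$. Since $p^\star$ depends on $A$, we round all possible centers at once.

### 4.1 Orthogonal roundings of a fixed center

For a pair $(p,s)$ write $V=V(p)$, $t_i=s_i/\sqrt V$ and $\mathcal B=\frac1n\sum_iB(t_i)$. Call a tight pair *$\gamma$-admissible* if
$$p\in[\gamma,1-\gamma]^n,\qquad s\in[\gamma,1/\gamma]^m,\qquad V\ge c_2\mu,\qquad H(p)\ge\mathcal B+\gamma.$$

**Lemma 4.1.** Fix $\gamma>0$, $k\in\mathbb N$, and a deterministic $\gamma$-admissible pair. For large $n$, with probability at least $c$, there are binary $y^1,\dots,y^k$ such that $A(y^l-p)\le s+o(1)\mathbf 1$ for all $l$, and the matrix $(\langle y^l-p,y^{l'}-p\rangle)_{l,l'}$ has operator norm at most one. The estimates are uniform over admissible pairs.

*Proof.* Let $\pi$ be the product measure with mean $p$, and let $r$ witness tightness. Let $\mathcal T$ consist of the $y$ satisfying
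$$\pi(y)\le e^{-n(H(p)-\gamma/4)},\qquad\big|\|y-p\|^2-V\big|\le n^{-1/4},\qquad R_r(y)\le10C_1\mu^2.$$
The Chebyshev and Markov inequalities give $\pi(\mathcal T)\ge0.8$. Each vector $u(y)=A(y-p)/\|y-p\|$ is standard Gaussian. Put $M_0=e^{n(\mathcal B+\gamma/4)}$ and
$$W_0(u)=\prod_iw_{t_i}(u_i),\qquad W=W_0\,\mathbb I\{W_0\le M_0\},\qquad Z=\sum_{y\in\mathcal T}\pi(y)W(u(y)).$$
Under $\bigotimes_i\nu_{t_i}$, the variable $\log W_0$ has mean $n\mathcal B$ and variance at most $m$. Hence $\mathbb EZ\ge3/4$.

Let $\rho$ be the cosine of the angle between $y-p$ and $y'-p$. The pair contributes $\pi(y)\pi(y')\Psi(\rho)$ to $\mathbb EZ^2$, where $\Psi(\rho)=\mathbb E\,W(u)W(u')$ for $\rho$-correlated Gaussian vectors. The Hermite expansion shows that $\Psi(\rho)\le\Psi(|\rho|)$.

*Nearly parallel pairs.* We claim that, for $0\le\delta\le1$,
$$\Psi(1-\delta)\le M_0\,e^{-cm\Gamma(V\delta)}.\tag{5}$$
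Use $W(u)\le W_0(u)$ to give $u$ the law $\bigotimes_i\nu_{t_i}$. Write $u'=(1-\delta)u+\sigma g'$, where $g'$ is standard Gaussian and $\sigma\ge\sqrt\delta$. Put $x=V\delta/s_0^2$. At least $c_1m$ rows have $t_i\le1$ and $\sigma/t_i\ge\sqrt x$.

For such a row, $u_i\ge t_i-\min(\sigma,t_i)$ and $g'_i>2$ together imply $u'_i>t_i$. By Lemma 2.1, this has probability at least $c\min(1,\sqrt x)$. Therefore
$$\Psi(1-\delta)\le M_0e^{-cm\min(1,\sqrt x)}.$$
We also have
$$W(u')\le\sqrt{M_0W_0(u')}\le M_0\prod_ie^{\theta(t_i)u'_i/2}\,\mathbb I\{u'_i\le t_i\}.$$
Given $u$, the $i$th factor has mean at most $C\min(1,1/(\theta(t_i)\sigma))$. Thus $\Psi(1-\delta)\le M_0C^mx^{-c_1m/2}$ for $x\ge1$. The first bound for bounded $x$ and the second for large $x$ prove (5).

Fix $y$ and a sign, and consider the set $\{y'\in\mathcal T:\pm\rho\ge1-\delta\}$. It lies in a ball of squared radius $2V\delta+o(1)$, so its barycenter $q$ has $V(q)\le2V\delta+o(1)$. By subadditivity of entropy and Lemma 3.4(i), the set has at most $e^{2n\mathcal E(V\delta)+o(n)}$ elements.

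Since $V\le C\mu$, Lemma 3.4(ii) gives a constant $\delta_1>0$ such that the decay in (5) cancels this count for all $\delta\le\delta_1$. Sum over intervals of $\delta$ of length $1/n$. The pairs with $|\rho|\ge1-\delta_1$ contribute at most
$$e^{-n(H(p)-\gamma/4)}M_0\,e^{o(n)}\le e^{-\gamma n/2+o(n)}.$$

*Other pairs.* For $|\rho|\le1-\delta_1$, Lemma 2.1(iii) gives
$$\Psi(\rho)\le e^{2m\rho^2/\delta_1}\le e^{nV\rho^2/20},$$
because $V\ge c_2\alpha L$. By Bernstein's inequality, the pairs in $\mathcal T^2$ with $|\rho|\ge a$ have $\pi\otimes\pi$ measure at most $2e^{-nVa^2/10}$.

It follows that $\mathbb EZ^2\le4$, and that the pairs with $|\rho|\ge1/k$ contribute $o(1)$. By the Paley–Zygmund and Markov inequalities, with probability at least $c$ we have $Z\ge1/4$ while these pairs have total weight $o(1)$.

On that event, sample $k$ points independently with weights $\pi(y)W(u(y))/Z$. With positive probability, all their cosines are at most $1/k$ in absolute value. Since $V\le1/4$, these points have the required properties. ∎

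### 4.2 From a fixed center to the central path

**Theorem 4.1.** Under A1 and A2, for every $\zeta>0$, w.h.p. (1) is feasible and $\mathrm{OPT}\ge P-\zeta$.

*Proof.* Fix $\gamma,\eta>0$. For a $\gamma$-admissible pair, define
$$F(A)=\min\Big(\sum_{l=1}^k\big\|(A(y^l-p)-s)_+\big\|^2\Big)^{1/2},$$
where the minimum runs over binary tuples satisfying the Gram matrix bound of Lemma 4.1. That bound makes $F$ 1-Lipschitz in the Frobenius norm, whatever $k$ is. By Lemma 4.1 and Gaussian concentration, for large $n$,
$$\mathbb P\{F>\eta\sqrt k\}\le e^{-\eta^2kn/4}.$$
The admissible pairs have an $\eta$-net of size $e^{C(\gamma,\eta)n}$ consisting of admissible pairs. So for large fixed $k$, w.h.p. $F\le\eta\sqrt k$ on the whole net.

A minimizing tuple also satisfies $\sum_l\langle\mathbf c,y^l-p\rangle^2\le4$. Averaging over $l$ and passing from the net, we obtain for **every** admissible pair a binary $y$ with
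$$\|(A(y-p)-s)_+\|\le C\eta,\qquad|\langle\mathbf c,y-p\rangle|\le C\eta.\tag{6}$$

Take $p=(1-\delta)p^\star+\delta p^0$ with $\delta$ small. This point is near-optimal, with $\Sigma(p)\ge\delta/2$ and $s(p)\ge\delta\mathbf 1$. Put $s_i=\min(s_i(p)-\gamma,1/\gamma)$. By Lemmas 3.3 and 3.4, the pair $(p,s)$ is $\gamma$-admissible once $\gamma$ is small in terms of $\delta$ and $\alpha$.

The vector in (6) satisfies $s(y)\ge\gamma\mathbf 1-e$, where $e\ge0$ and $\|e\|\le C\eta$. Lemma 3.1(ii) gives $q$ with $s(q)\ge\gamma\mathbf 1$ and $\|q-y\|_\infty\le C\eta$. Lemma A.1 then gives a binary $y'$ with
$$\|A(y'-q)\|_\infty\le C\eta^{1/3},\qquad\|y'-y\|^2\le C\eta.$$
For small $\eta$, this point is feasible and has value at least $P-C\delta-C\sqrt\eta$. ∎

## 5 Posterior analysis of the optimal solution

We now hide a few rows and sample from the conditional law of $y^\star$. We will show that the average of the samples is almost feasible for (2). Lemma 3.5 then places it near $p^\star$.

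### 5.1 Small slacks and an entropy inequality

**Lemma 5.1.** For each fixed $t\in(0,s_0]$, w.h.p. at least $cmt/s_0$ rows have $s_i(y^\star)\le t$.

*Proof.* By Theorem 4.1 and Lemma 3.3, w.h.p. $\|y^\star\|\ge1/6$ and at least $c_1m$ slacks are at most $s_0$.

Fix $\mathbf c$ without ties, a binary $y$ with $\|y\|\ge1/6$, and a set $I$ of at least $c_1m$ rows. Condition on the components of all rows orthogonal to $y$. Condition also on $s_i(y)\in[0,s_0]$ for $i\in I$, and on values $s_i(y)>s_0$ for $i\notin I$. The slacks in $I$ are then independent, with densities at least $1/(2s_0)$. So the event that at least $|I|t/(4s_0)$ of them are at most $t$ has probability $1-o(1)$, uniformly. This event is decreasing in the slacks.

The event $y^\star=y$ is also decreasing. Indeed, lowering $s_i(y)$ adds a positive multiple of $y$ to $a_i$. Since $y\cdot y'\ge0$ for every binary $y'$, no infeasible point becomes feasible. By Harris's inequality, conditioning on $y^\star=y$ can only increase the probability of the first event. Sum over $y$ and $I$. ∎

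Let $y^1,\dots,y^k$ be binary vectors with mean $\bar y$ and $v=V(\bar y)>0$. Call the tuple *regular* if there are $\langle\cdot,\cdot\rangle$-orthonormal vectors $z^1,\dots,z^k$ with
$$\big\|(y^l-\bar y)/\sqrt v-z^l\big\|\le2/\sqrt k\quad\text{for all }l.$$

**Lemma 5.2.** Fix $\gamma,\zeta,\beta\in(0,1)$. For every large fixed $k$, w.h.p. the following hold for all regular $k$-tuples and all sets $S$ of rows that every $y^l$ satisfies.

(i) $\frac1n\sum_{i\in S}B(s_i(\bar y)/\sqrt v+\gamma)\le H(\bar y)+\zeta$.

(ii) If each $y^l$ has slack at most $\sqrt v$ on at least $\beta m$ rows of $S$, then $c\alpha\beta^{4/3}\le H(\bar y)+\zeta$.

*Proof.* Put $u_{il}=a_i\cdot(y^l-\bar y)/\sqrt v$. Let $\mathcal F$ be a finite family of Lipschitz functions with $\mathbb Ee^{f(g)}\le1$. We claim that w.h.p., for all regular tuples and all choices $f_i\in\mathcal F$,
$$\frac1{kn}\sum_{i,l}f_i(u_{il})\le H(\bar y)+\zeta/2.\tag{7}$$
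Fix one frame $(z^l)$ for each regular tuple. The variables $a_i\cdot z^l$ are independent standard Gaussians. So $\frac1{kn}\sum f_i(a_i\cdot z^l)$ exceeds $H(\bar y)+\zeta/4$ with probability at most $e^{-kn(H(\bar y)+\zeta/4)}$.

There are $(k+1)^n$ possible means, at most $e^{knH(\bar y)}$ tuples with each mean, and $|\mathcal F|^m$ choices of functions. A union bound therefore succeeds for large $k$. Replacing $a_i\cdot z^l$ by $u_{il}$ costs $O_{\mathcal F}(k^{-1/2})$. This proves (7).

Use $f_i=0$ outside $S$. For $i\in S$ put $t_i=s_i(\bar y)/\sqrt v$. Then $u_{il}\le t_i$ and $\sum_lu_{il}=0$.

(i) Choose $T$ with $B(T)\le\zeta/2$. Let $t$ be the multiple of $\gamma$ in $(t_i,t_i+\gamma]$. If $t>T$, use $f_i=0$. Otherwise use
$$f_i(u)=B(t)+\theta(t)u-\Lambda(u-t)_+-\zeta/2.$$
For large $\Lambda$, these finitely many functions satisfy $\mathbb Ee^{f(g)}\le1$. In both cases the average over $l$ is at least $B(t_i+\gamma)-\zeta/2$. Apply (7).

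(ii) Let $\chi$ increase linearly from $0$ at $-3$ to $1$ at $-2$, and be constant on either side. Let $T$ be the least positive integer with $\bar\Phi(T-3)\le\beta/4$. For $t\ge0$ we have $\bar\Phi(t-3)\le Ce^{3t}\bar\Phi(t)$. So $\omega=ce^{-3T}$ satisfies
$$2\omega\bar\Phi(t-3)<\bar\Phi(t)\qquad(0\le t\le T).$$
Since $T\le4+\sqrt{2\log(4/\beta)}$, we have $\omega\ge c\beta^{1/3}$. With $t=\lceil t_i\rceil$, use
$$f_i(u)=\begin{cases}\omega\chi(u-t)-\Lambda(u-t)_+,&t\le T,\\ \omega\chi(u-T)-2\omega\bar\Phi(T-3),&t>T.\end{cases}$$
Again $\mathbb Ee^{f(g)}\le1$ for large $\Lambda$. If $s_i(y^l)\le\sqrt v$, then $u_{il}\ge t-2$, so the factor $\chi$ equals one. The left side of (7) is thus at least $(m/n)\omega\beta/2$. ∎

### 5.2 The posterior mean

Choose $T$ uniformly in $\{0,\dots,T_0-1\}$. Reveal $\mathcal I_\epsilon$, together with $T$ independent uniformly chosen coordinates of $y^\star$. Let $\hat p$ and $M$ be the conditional mean and covariance matrix of $y^\star$. Lemma A.2 gives
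$$\mathbb E|M|_F^2/n^2\le C/T_0.\tag{8}$$

**Theorem 5.1.** Under A1 and A2, for small $\epsilon$, all large $T_0$, and then all large $n$, with probability at least $1-\epsilon$,
$$\|\hat p-p^\star\|\le o_\epsilon(1)\qquad\text{and}\qquad\mathrm{OPT}\le P+o_\epsilon(1).$$

*Proof.* Call an event *likely* if its probability tends to one when first $n\to\infty$ and then $T_0\to\infty$. The parameters $v_1,\gamma,\zeta,k$ below are chosen in this order, after $\epsilon$ and before $T_0$. Let $S$ be the set of visible rows. W.h.p. between $\epsilon m/2$ and $2\epsilon m$ rows are hidden.

Draw $y^1,\dots,y^k$ independently from the conditional law, and write $y^0=y^\star$. Conditionally,
$$\operatorname{Var}\langle f,y^l\rangle\le\|f\|^2|M|_F/n,\qquad\mathbb E\langle y^l-\hat p,y^{l'}-\hat p\rangle^2=|M|_F^2/n^2\quad(l\ne l').\tag{9}$$
On binary vectors, $\|y-\hat p\|^2$ is affine in $y$. So by (8), the following are likely to hold to any prescribed accuracy:
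$$\langle y^l-\hat p,y^{l'}-\hat p\rangle\approx V(\hat p)\,\mathbb I\{l=l'\},\qquad\langle\mathbf c,y^l\rangle\approx\mathrm{OPT}.\tag{10}$$

*Step 1: the variance is positive.* Given $\mathcal I_\epsilon$ and the revealed positions, $\hat p$ has at most $2^{T_0}$ possible values. If $V(\hat p)<v_1$, then (10) places $y^\star$ within Hamming distance $8v_1n$ of the rounding of one of them. This gives a list of at most $2^{T_0}e^{nh(8v_1)}$ points, independent of the hidden rows.

A point with $\|y\|\ge1/6$ satisfies the hidden rows with probability at most $\Phi(6\kappa)^{\epsilon m/2}$. For small $v_1=v_1(\epsilon,\alpha)$, a union bound shows that $V(\hat p)\ge v_1$ is likely.

Take $k\ge\max(4,1/\epsilon)$. By (10), it is likely that
$$v:=V(\bar y)\approx(1-1/k)V(\hat p),\qquad v\ge v_1/2,\qquad\|\bar y-\hat p\|^2\le1/k.$$
The tuple is also likely to be regular. Indeed, orthonormalize the vectors $y^l-\hat p$. The squared distances in the definition of regularity then approach $2-2\sqrt{1-1/k}\le2/k$.

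*Step 2: $\bar y$ is near-optimal.* The samples can be drawn in advance for each of the at most $2^{T_0}$ possible revealed patterns, independently of the hidden rows. They satisfy the visible rows whenever the problem they come from is feasible, which is likely. Hence $\|s(\bar y)_-\|\le C\sqrt\epsilon$ is likely.

By (10) and Theorem 4.1, $\bar y$ is near-optimal. Lemmas 3.3 and 3.4 give $H(\bar y)\le\mathcal E(v)$, and at least $c_1m/2$ visible rows have $s_i(\bar y)\le s_0$.

*Step 3: the variance is large.* Take $\gamma=\min(\epsilon,s_0)$. We show that it is likely that
$$c_3\alpha\Gamma(v)\le H(\bar y)+\zeta,\tag{11}$$
where $c_3>0$ depends only on $\kappa$. If $v\ge s_0^2$, this follows from Step 2, Lemma 5.2(i) and Lemma 2.1(i).

Suppose $v<s_0^2$. Each pair $(\mathcal I_\epsilon,y^l)$ has the law of $(\mathcal I_\epsilon,y^\star)$, and rows are hidden independently of the instance. Apply Lemma 5.1 to the finitely many values $t=2^{-j}s_0\ge\sqrt{v_1}/4$. Each sample then has at least $cmt/s_0$ visible rows with slack at most $t$. Choose such a $t$ in $[\sqrt v/2,\sqrt v]$. Lemma 5.2(ii), applied to the corresponding finitely many values $\beta=ct/s_0$, gives (11).

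Take $\zeta<\min(\epsilon,c_3\alpha\Gamma(v_1/2)/2)$. Then (11), the bound $H(\bar y)\le\mathcal E(v)$, and Lemma 3.4(ii) with $c'=c_3/2$ force $v>\delta_0\mu\ge4\alpha$.

*Step 4: conclusion.* By Lemma 5.2(i), the point $\bar y$ satisfies the hypotheses of Lemma 3.6. So some $q\in\mathcal K$ lies within $o_\epsilon(1)$ of it. Consequently
$$P\ge\langle\mathbf c,q\rangle\ge\mathrm{OPT}-o_\epsilon(1)\ge P-o_\epsilon(1).$$
Lemma 3.5 gives $\|q-p^\star\|\le o_\epsilon(1)$, and Step 1 transfers this to $\hat p$. ∎

### 5.3 Optimality of the interior point solution

*Proof of Theorem 2.1.* Part (a) follows from Lemmas 3.3–3.5 and Theorems 4.1 and 5.1.

For the stability of $p^\star$, note that $p^\star(A)$ is independent of the redrawn rows of $A^\epsilon$. Its violation of those rows has norm at most $C\sqrt\epsilon$ w.h.p. By Lemma 3.6, it lies within $o_\epsilon(1)$ of $\mathcal K(A^\epsilon)$. Exchanging the two instances gives $|P(A)-P(A^\epsilon)|\le o_\epsilon(1)$. Lemma 3.5 now gives $\|p^\star(A)-p^\star(A^\epsilon)\|\le o_\epsilon(1)$ w.h.p.

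Let $f$ be any function of $\mathcal I_\epsilon$ and independent randomness. Split $y^\star-p^\star$ at $\hat p$, and use (8), (9) and Theorem 5.1. For large $n$,
$$\mathbb E|\langle f,y^\star-p^\star\rangle|\le o_\epsilon(1)\,(\mathbb E\|f\|^2)^{1/2}.\tag{12}$$
For a stable predictor, apply (12) to $f(A^\epsilon,\mathbf c)$ and let $\epsilon\to0$. This proves (b).

For (c), let $f$ be a top eigenvector of $M'=\operatorname{Cov}(y^\star\mid\mathcal I_\epsilon)$ with $\|f\|=1$. Then
$$\mathbb E|M'|_{\rm op}/n\le\mathbb E\big|\langle f,\,y^\star-\mathbb E[p^\star\mid\mathcal I_\epsilon]\rangle\big|\le o_\epsilon(1).$$
The first inequality holds because the inner product lies in $[-1,1]$. The second follows from (12) and the stability of $p^\star$. Finally, $|M'|_F^2\le n|M'|_{\rm op}$. ∎

*Proof of Theorem 2.2(d).* Let $r$ be the optimal reduced costs of the LP with matrix $A^\epsilon$, and put $z=\mathbb I\{r>0\}$. W.h.p. each of the two LP optima violates the other instance by at most $C\sqrt\epsilon$ in norm. By Lemma 3.1(ii), the two LP values differ by $o_\epsilon(1)$. Equation (4) for $A^\epsilon$ gives $R_r(p^{\rm LP})\le o_\epsilon(1)$. Since $N_r(\alpha^3)\le5m$,
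$$\tfrac1n|p^{\rm LP}-z|_1\le5\alpha+o_\epsilon(1).$$
Apply (3) and (12) to $z$. With probability $1-o_\epsilon(1)$,
$$\|p^{\rm LP}-y^\star\|^2\ge V(p^\star)+\|z-p^\star\|^2-10\alpha-o_\epsilon(1).$$

Put $d_j=\min(p^\star_j,1-p^\star_j)$, so that $\sum_jd_j\ge c_2\mu n$. Let $r'$ witness the tightness of $p^\star$. For a large constant $C'$, the coordinates with $|r'_j|>C'\mu$ carry at most half of this sum. At most $C\mu n$ coordinates remain, so Cauchy–Schwarz gives $\|z-p^\star\|^2\ge\|d\|^2\ge c\mu$.

For small $\alpha$ this exceeds $20\alpha$. Also $\|p^\star-y^\star\|^2=V(p^\star)+o(1)\le C\mu$. Letting $\epsilon\to0$ completes the proof. ∎

## 6 Conclusions

For Gaussian binary programs with a small linear number of constraints, one convex program gives the asymptotic optimal value, the best stable prediction of the optimal solution, and the intercepts for cardinality branching. In this model risk pooling holds without an independence assumption, and training a stable predictor gives no asymptotic gain over the interior point.

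The constant $\alpha_0$ and the $o(n)$ margin are not made explicit. The results concern the barrier $-\Sigma$, not the usual logarithmic barrier. They place no limit on unstable procedures such as an exact solver.

## A Auxiliary lemmas

**Lemma A.1** (Rounding). W.h.p., for all $\delta>0$, binary $y$ and $q\in[0,1]^n$ with $|q-y|_1\le\delta n$, there is a binary $y'$ with $|y'-y|_1\le\delta n$ and $\|A(y'-q)\|_\infty\le C\delta^{1/3}$.

*Proof.* We use the partial coloring theorem [20]. Given $v_i\in\mathbb R^k$, $x_0\in[-1,1]^k$ and $d_i\ge0$ with $\sum_ie^{-d_i^2/16}\le k/16$, it provides $x\in[-1,1]^k$ with at least half of its coordinates in $\{\pm1\}$ and $|v_i\cdot(x-x_0)|\le d_i|v_i|$ for all $i$.

By a chi-square tail bound and a union bound, w.h.p. every row restricted to any $k$ columns has squared length at most $C(k/n)\log(en/k)$. Take $d_i=4\sqrt{\log(16n/k)}$ and iterate on the remaining fractional coordinates. Every set $J$ of columns then has a signing $\chi_J$ with $\|A\chi_J\|_\infty\le C(|J|/n)^{1/3}$.

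Now round binary digits as in [21]. Move $q$ arbitrarily slightly towards $y$ to make it dyadic. When all coordinates are multiples of $2^{-l}$, let $J$ index the odd multiples. Then $|J|\le2^l\delta n$. Add $\pm2^{-l}\chi_J$, choosing the sign that does not increase the $\ell_1$ distance to $y$. Continue down to $l=1$. The total error is at most $\sum_{l\ge1}C2^{-l}(2^l\delta)^{1/3}\le C\delta^{1/3}$. ∎

**Lemma A.2** (Pinning [22, 23]). Let $y$ have any law on $\{0,1\}^n$. Choose $T$ uniformly in $\{0,\dots,T_0-1\}$, and reveal $T$ independent uniformly chosen coordinates. The conditional covariance matrix $M$ satisfies $\mathbb E|M|_F^2\le Cn^2/T_0$.

## B Proof of Lemma 3.2

Take an $\alpha^4$-net of $\{\|\lambda\|\le1\}$, of size at most $(3/\alpha^4)^m\le e^{5\mu n}$.

(i) For a fixed $\lambda$, the $r_j$ are independent centered Gaussians with variance in $[1,2]$. Hence
$$\mathbb P\{N_r(2\alpha^3)\ge4m\}\le\binom n{4m}(2\alpha^3)^{4m}\le(2\alpha^2)^{4m}.$$
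Chernoff bounds give the other two estimates at each dyadic scale, with failure probability $e^{-6\mu n}$. All these bounds survive a union over the net. Passing from the net to a general $\lambda$ changes at most $4\alpha^2n\le m$ reduced costs by more than $\alpha^3$. This proves (i).

(ii) Let $y^+=\mathbb I\{\mathbf c>0\}$ and $\xi=Ay^+-b$. By (4),
$$D(\lambda)=D(0)-\langle\lambda,\xi\rangle+R_r(y^+).\tag{13}$$
Given $\mathbf c$, the $\xi_i$ are independent $N(-b_i,\|y^+\|^2)$ variables, and $\|y^+\|^2\to1/2$. So w.h.p.
$$c\alpha\le\|\xi_+\|^2\le\|\xi\|^2\le C\alpha,\qquad\sum_i\xi_i^4\le Cm.$$

Fix $\lambda$ with $t=\|\lambda\|\in[\alpha^{2/3},1]$, and put $u=A^\top\lambda$. The summands $X_j$ of $nR_r(y^+)$ are independent, and
$$t\,\mathbb I\{0<\mathbf c_j<t,\ u_j>2t\}\le X_j\le|u_j|\,\mathbb I\{|\mathbf c_j|\le|u_j|\}.$$
The event on the left has probability at least $ct$, and the bound on the right gives $\mathbb Ee^{X_j/t}\le1+Ct$. Thus
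$$ct^2\le R_r(y^+)\le Ct^2$$
except with probability $e^{-ctn}$. This also survives a union over the net. Since $R_r(y^+)$ is 2-Lipschitz in $\lambda$, it holds w.h.p. for all $2\alpha^{2/3}\le\|\lambda\|\le1$.

Equation (13) now gives $D\ge D(0)+\alpha$ on the sphere of radius $C_0\sqrt\alpha$, for large $C_0$. Taking $\lambda$ to be a small constant multiple of $\xi_+$ gives $\mathrm{LP}\le D(0)-c\alpha$. By convexity and (13), every $\lambda\ge0$ with $D(\lambda)\le\mathrm{LP}+\alpha^{3/2}$ satisfies
$$\|\lambda\|\le C_0\sqrt\alpha,\qquad\langle\lambda,\xi\rangle\ge c\alpha/2.$$
If at most $\delta m$ of its coordinates exceeded $\delta$, Hölder's inequality would give $\langle\lambda,\xi\rangle\le C(\delta+\delta^{1/4})\alpha$. This is impossible for a small constant $\delta$.

Finally, (13) gives $\mathrm{LP}\ge D(0)-C\alpha$, and $D(0)\to1/\sqrt{2\pi}>0.39$. ∎
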